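# Feasibility Analysis of Sparsity-Invariant Controller Synthesis for Ring-Road Mixed Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** One connected and automated vehicle (CAV) can stabilize a ring of heterogeneous human-driven vehicles. Under limited communication, Wang *et al.* compute its controller from a semidefinite program based on sparsity invariance. This paper asks when that program, posed for the linearized model, has a solution. For every communication topology, we prove that it is feasible only if the unobserved drivers would form a stable ring on their own, without the CAV. When the unobserved vehicles are consecutive, we give a necessary and sufficient scalar condition. For drivers from a compact set of string-unstable models, feasibility bounds the number of unobserved vehicles independently of the number of vehicles $n$, and confines all but the first of them to a stretch of bounded length. Hence only $O(n^2)$ of the $2^{n-1}$ topologies are feasible, and this order can be attained. For strictly string-stable drivers, every topology is feasible. For identical drivers with the mean parameters of Wang *et al.*, a nonempty block of $N$ consecutive unobserved vehicles is feasible exactly when $2\le N\le 11$. Eliminating the CAV's own spacing before imposing sparsity gives a program that is always feasible.

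## I. Introduction

Stop-and-go waves arise on a ring road without any bottleneck [2], and a single automated vehicle can dissipate them [3]. Linear analysis explains this ability when the human-driven vehicles (HDVs) are identical [4], [5]. Wang *et al.* [1] proved stabilizability for heterogeneous HDVs under a mild condition, which Mousavi *et al.* [6] later removed. Wang *et al.* also designed a static controller that uses only the vehicles observed by the CAV. Since this design problem is non-convex, they replaced it by a convex restriction based on sparsity invariance [7]. The restriction performs well on their ring of twenty vehicles, of which nine are unobserved. Stabilizability holds for every ring size, so it is natural to ask how far the synthesis method extends.

Existing theory does not answer this question. Furieri *et al.* [7] showed that such a restriction is feasible exactly when some admissible closed loop has a separable quadratic Lyapunov function. They observed that discarding information can improve a restriction, and they asked for classes of systems in which stability guarantees separability. Block-diagonal Lyapunov functions exist for stable cascades [8]. They are characterized by the secant criterion for negative-feedback cycles of scalar systems [9], and are related to neutral supply rates in acyclic networks [10]. Other designs avoid separability through dynamic controllers [6] or additional matrix variables [11].

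The ring differs from these settings because its total spacing is conserved. A conserved quantity rules out a strict Lyapunov inequality, as noted for power networks in [12]. The inequality of [1] is non-strict and does allow this mode. We show that conservation and separability together nevertheless impose strong conditions on the unobserved drivers. To our knowledge, these conditions have not been identified before. Our contributions are as follows.

1. For arbitrary drivers and topologies, feasibility implies that the unobserved drivers form a stable ring by themselves (Theorem 1). For a compact set of string-unstable drivers, this gives an explicit bound on their number (Corollary 1).
2. If the unobserved vehicles are consecutive, as under a limited communication range, feasibility is equivalent to a scalar frequency inequality (Theorem 2).
3. All topologies are feasible for strictly string-stable drivers, while only $O(n^2)$ are feasible for a compact set of string-unstable drivers (Proposition 1 and Theorem 3). This order is attained at the mean parameters of [1]. A reduced program, whose controller ignores the CAV's spacing, is always feasible (Proposition 3).

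Section II states the problem. Section III derives the feasibility conditions, and Section IV describes the feasible topologies. Section V treats the parameters of [1], and Section VI concludes.

## II. System Modeling and Problem Statement

### A. Modeling the Mixed Traffic System

We use the linearized model of [1]. Vehicle 1 is the CAV, and vehicle $j$ follows vehicle $j-1$ cyclically. The state $x_j=(s_j,v_j)^{\mathrm T}$ contains the spacing and velocity errors. For $j=2,\dots,n$,

$$
\dot x_j=A_jx_j+b_jv_{j-1},\qquad
A_j=\begin{bmatrix}0&-1\\ \alpha_{j1}&-\alpha_{j2}\end{bmatrix},\quad
b_j=\begin{bmatrix}1\\ \alpha_{j3}\end{bmatrix},
\tag{1}
$$

where $\alpha_{j1}>0$ and $\alpha_{j2}>\alpha_{j3}>0$. The CAV obeys $\dot s_1=v_n-v_1$ and $\dot v_1=u$. With a disturbance in each acceleration, the system is

$$
\dot x=Ax+Bu+Hw,\qquad H=I_n\otimes(0,1)^{\mathrm T}.
$$

The vector $\rho_0=(1,0,\dots,1,0)^{\mathrm T}$ satisfies $\rho_0^{\mathrm T}[A\;\,B\;\,H]=0$.

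The transfer function from $v_{j-1}$ to $v_j$ is

$$
G_j(\lambda)=\frac{\alpha_{j3}\lambda+\alpha_{j1}}{a_j(\lambda)},\qquad a_j(\lambda)=\lambda^2+\alpha_{j2}\lambda+\alpha_{j1}.
$$

Note that $0<G_j(\lambda)<1$ for real $\lambda>0$. Define

$$
\tau_j=\frac{\alpha_{j2}-\alpha_{j3}}{\alpha_{j1}},\qquad e_j=(\tau_j,1)^{\mathrm T},\qquad \Delta_j=2\alpha_{j1}-\alpha_{j2}^2+\alpha_{j3}^2 .
$$

Then $A_je_j+b_j=0$. Dropping the index $j$, we have

$$
|G(\mathrm i\omega)|^2=1+\frac{\omega^2(\Delta-\omega^2)}{|a(\mathrm i\omega)|^2},
\tag{2}
$$

$$
G(\mathrm i\omega)=\frac{\alpha_1^2+(\alpha_2\alpha_3-\alpha_1)\omega^2-\mathrm i\omega(\tau\alpha_1^2+\alpha_3\omega^2)}{|a(\mathrm i\omega)|^2}.
\tag{3}
$$

A driver is *string unstable* if $\Delta>0$, and *strictly string stable* if $\Delta<0$. By (3), the phase lag $\theta(\omega)=-\arg G(\mathrm i\omega)$ lies in $(0,\pi)$ for $\omega>0$ and tends to $\pi/2$ as $\omega\to\infty$.

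We write $\operatorname{He}M=M+M^*$. On any set of vehicles containing $j$, the vector $\bar b_j$ is $b_j$ padded with zeros, and $C_j$ is the row that extracts $v_j$.

### B. Problem Statement

A topology is specified by the set $U\subseteq\{2,\dots,n\}$ of unobserved vehicles. Its complement $O$ contains the CAV. Sets used as subscripts denote blocks of a matrix, and a single subscript denotes a principal block. Let $\rho$ be the restriction of $\rho_0$ to $U$, and put

$$
e=(e_j)_{j\in U},\qquad \tau_U=\rho^{\mathrm T}e.
$$

For a single input, the two-step choice of sparsity patterns in [1, Sec. IV-B] gives two full diagonal blocks. With weights $Q\succ0$ and $R>0$, the program is

$$
\begin{aligned}
\min_{X,Y,Z}\quad&\operatorname{Tr}(QX)+\operatorname{Tr}(RY)\\
\text{subject to}\quad&\operatorname{He}(AX-BZ)+HH^{\mathrm T}\preceq0,\\
&\begin{bmatrix}Y&Z\\ Z^{\mathrm T}&X\end{bmatrix}\succeq0,\quad X\succ0,\\
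&X_{OU}=0,\quad Z\text{ vanishes on }U .
\end{aligned}
\tag{P}
$$

The controller is $u=-ZX^{-1}x$. The variable $Y$ does not affect feasibility, since it can be taken large.

**Problem 1 (Feasibility).** Determine the drivers and topologies for which (P) is feasible.

**Definition 1 (Residual ring).** For $j\in U$, let $j^-$ be the nearest unobserved vehicle ahead of $j$ in the cyclic order, with $j^-=j$ if $|U|=1$. The *residual ring* is

$$
\dot x_j=A_jx_j+b_jv_{j^-},\qquad j\in U,
$$

and its matrix is denoted by $A_\circ$. A ring is *stable* if zero is a simple eigenvalue of its matrix and all other eigenvalues have negative real part.

## III. Feasibility Analysis

### A. A Necessary Condition for All Topologies

**Theorem 1 (Residual ring).** Suppose that $U\ne\emptyset$ and $(X,Y,Z)$ is feasible for (P). The following statements hold.

1. The residual ring is stable, and $\operatorname{He}(A_\circ X_U)\preceq0$.
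2. $X_U\rho=c\,e$ for some $c>0$.

*Proof.* For $j\in U$, let $\sigma_j$ be the sum of the spacing errors of the observed vehicles between $j^-$ and $j$. Then $\dot\sigma_j=v_{j^-}-v_{j-1}$. Define matrices $E$ and $J$ by

$$
Ex=(x_j+b_j\sigma_j)_{j\in U},\qquad Jx=(x_j)_{j\in U}.
$$

By (1), we have $EA=A_\circ J$, $EB=0$ and $EH=JH$. Since $X_{OU}=0$, we also have $JXE^{\mathrm T}=X_U$. Multiplying the first constraint of (P) by $E$ and $E^{\mathrm T}$ gives

$$
\operatorname{He}(A_\circ X_U)+JHH^{\mathrm T}J^{\mathrm T}\preceq0 .
\tag{4}
$$

Let $\pi\neq0$ be a row with $\pi A_\circ=\lambda\pi$ and $\operatorname{Re}\lambda\ge0$. By (4), $\pi JH=0$, so the velocity entries of $\pi$ vanish. The spacing entries of $\pi A_\circ$ then vanish, which forces $\lambda=0$. The velocity entries of $\pi A_\circ=0$ show that $\pi$ is a multiple of $\rho^{\mathrm T}$.

Conversely, $\rho^{\mathrm T}A_\circ=0$. By (4), $\exp(A_\circ t)$ is bounded for $t\ge0$, so the zero eigenvalue is semisimple. It is therefore simple, which proves the first statement.

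The quadratic form in (4) vanishes at $\rho$, so its matrix annihilates $\rho$. This gives $A_\circ X_U\rho=0$. The kernel of $A_\circ$ is spanned by $e$. Hence $X_U\rho=ce$, with $c=\rho^{\mathrm T}X_U\rho/\tau_U>0$. ∎

The intuition comes from the classical connection between block-diagonal Lyapunov functions and changes of time scale [13]. A separable Lyapunov function remains valid if all observed vehicles are made arbitrarily fast. In that limit each of them copies the velocity ahead, since its spacing must be stationary. This applies to the CAV as well, so the controller disappears from the loop.

Long rings of string-unstable drivers are known to be unstable [4], [14]. A quantitative form of this fact gives the next bound.

**Corollary 1 (Number of unobserved vehicles).** Let $\Theta$ be a compact set of string-unstable parameter triples, and put

$$
\omega_0=\min_\Theta\sqrt\Delta>0,\qquad \theta_0=\inf_{\Theta}\ \inf_{\omega\ge\omega_0}\theta(\omega)>0 .
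$$

If the unobserved drivers belong to $\Theta$ and (P) is feasible, then $|U|\le2\pi/\theta_0$.

*Proof.* Suppose that $|U|\theta_0>2\pi$. The function

$$
f=-\sum_{j\in U}\log G_j-2\pi\mathrm i,\qquad \log G_j(0)=0,
$$

is analytic on the closed right half-plane. Traverse the boundary of a quarter disc of large radius $r$ in the first quadrant. Then:

- $\operatorname{Im}f<0$ on $[0,r]$;
- $\operatorname{Re}f>0$ on the arc;
- $\operatorname{Im}f>0$ from $\mathrm ir$ to $\mathrm i\omega_0$;
- $\operatorname{Re}f<0$ strictly between $\mathrm i\omega_0$ and $0$, by (2).

Thus $f$ winds once around the origin and has a zero $\lambda$ with $\operatorname{Re}\lambda>0$. There $\prod_{j\in U}G_j(\lambda)=1$, so $\lambda$ is an eigenvalue of $A_\circ$. This contradicts Theorem 1. ∎

**Remark 1.** These proofs use no dynamics of the observed vehicles other than $\dot s_j=v_{j-1}-v_j$. They therefore apply to any number of CAVs, each observing itself, with $U$ the set of HDVs observed by none of them. The two-step rule of [1], [7] again imposes $X_{OU}=0$. Additional CAVs do not relax the bound on $|U|$.

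### B. An Exact Condition for Limited Communication Range

We need two lemmas. The first is the strict positive real lemma without a minimality assumption. Appendix A derives this form from [15].

**Lemma 1 (Positive real lemma).** Let $M$ be a real Hurwitz matrix. Let $V,W$ be real matrices of equal size with more rows than columns, such that $V$ has full column rank and $V^{\mathrm T}W$ is symmetric. Put $F(\lambda)=V^{\mathrm T}(\lambda I-M)^{-1}W$. If

$$
\operatorname{He}F(\mathrm i\omega)\succeq\frac{\delta}{1+\omega^2}I
$$

for some $\delta>0$ and all real $\omega$, then there is a real $X\succ0$ with $XV=W$ and $\operatorname{He}(MX)\prec0$.

Let $I=\{k,\dots,l\}$ be an interval of HDVs containing $U$. A *certificate on $I$* consists of a matrix $X\succ0$ and a vector $\zeta$, both indexed by the states of $I$, such that:

- $X$ does not couple $U$ with $I\setminus U$, and $\zeta$ vanishes on $U$;
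- $X_U\rho=e$;
- $\operatorname{He}(A_IX+\bar b_k\zeta^{\mathrm T})\prec0$.

**Lemma 2 (Localization).** For $U\neq\emptyset$, program (P) is feasible if and only if there is a certificate on $\{\min U,\dots,\max U\}$. For $U=\emptyset$, it is always feasible.

The proof is in Appendix B. In particular, vehicles outside this interval have no influence on feasibility.

For an interval $I$ of HDVs, define

$$
\Gamma_I=\prod_{j\in I}G_j,\qquad \Phi_I(\omega)=\frac{1-\operatorname{Re}\Gamma_I(\mathrm i\omega)}{\omega^2}.
$$

By (2) and (3), $\Phi_I$ extends continuously to zero, with

$$
2\Phi_I(0)=\Big(\sum_{j\in I}\tau_j\Big)^2-\sum_{j\in I}\frac{\Delta_j}{\alpha_{j1}^2}.
\tag{5}
$$

**Theorem 2 (Exact criterion).** Let $U$ be a nonempty interval, and let the drivers be arbitrary. Then (P) is feasible if and only if $\Phi_U(\omega)>0$ for all $\omega\ge0$. Equivalently, the expression (5) is positive for $I=U$ and

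$$
\operatorname{Re}\prod_{j\in U}G_j(\mathrm i\omega)<1\qquad\text{for all }\omega>0 .
$$

*Proof.* Write $U=\{k,\dots,l\}$. We have $A_Ue=-\bar b_k$, $\rho^{\mathrm T}A_U=-C_l$ and $\rho^{\mathrm T}\bar b_k=1$. The resolvent identity gives

$$
\begin{aligned}
\rho^{\mathrm T}(\lambda-A_U)^{-1}\bar b_k&=C_l(\lambda-A_U)^{-1}e=\frac{1-\Gamma_U(\lambda)}{\lambda},\\
\rho^{\mathrm T}(\lambda-A_U)^{-1}e&=\frac{\tau_U}{\lambda}-\frac{1-\Gamma_U(\lambda)}{\lambda^2}.
\end{aligned}
\tag{6}
$$

At $\lambda=\mathrm i\omega$, the last expression has real part $\Phi_U(\omega)$.

If (P) is feasible, Lemma 2 provides $X_U$ with $X_U\rho=e$ and $\operatorname{He}(A_UX_U)\prec0$. For the nonzero row $\pi=\rho^{\mathrm T}(\mathrm i\omega-A_U)^{-1}$,

$$
0>\pi\operatorname{He}(A_UX_U)\pi^*=-2\operatorname{Re}(\pi e)=-2\Phi_U(\omega).
$$

Conversely, suppose that $\Phi_U>0$. Since $\Phi_U$ is even and $\omega^2\Phi_U(\omega)\to1$, Lemma 1 applies with $M=A_U$, $V=\rho$ and $W=e$. It gives a certificate with $\zeta=0$. ∎

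**Remark 2.** For a general nonempty $U$, the matrix $A_U$ is block diagonal over the maximal intervals $I\subseteq U$. The same argument shows that $\sum_I\Phi_I(\omega)>0$ for all $\omega\ge0$ is necessary.

## IV. Feasible Communication Topologies

### A. String-Stable Drivers

**Proposition 1.** If all drivers are strictly string stable, then (P) is feasible for every $U$.

*Proof.* Consider one HDV whose predecessor has velocity error $y$. Put $r=s-\tau v$, $d=y-v$ and $m=1-\tau\alpha_3$. For $\kappa>0$, the form

$$
(s,v)P(s,v)^{\mathrm T}=\tau v^2+2vr+(\tau^{-1}+\kappa)r^2
$$

is positive definite, and $P(\tau,1)^{\mathrm T}=(1,0)^{\mathrm T}$. Its derivative along (1) is

$$
y^2-v^2-\big[d^2-2(\tau^{-1}+\kappa m)rd+2\kappa\tau\alpha_1r^2\big].
$$

The bracket is positive definite if $(\tau^{-1}+\kappa m)^2<2\kappa\tau\alpha_1$. For $m=0$, take $\kappa$ large. Otherwise take $\kappa=1/(\tau|m|)$. The inequality is then immediate for $m<0$, and equivalent to $\Delta<0$ for $m>0$.

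Now sum over $I=\{\min U,\dots,\max U\}$, with zero input to its first vehicle. The terms $y^2-v^2$ telescope, so the total derivative is negative definite. Hence $X=\operatorname{diag}(P_j^{-1})$ and $\zeta=0$ form a certificate. ∎

### B. String-Unstable Drivers

Corollary 1 limits the number of unobserved vehicles. Their positions are restricted as well.

**Theorem 3 (Clustering).** Let $\Theta$ be a compact set of string-unstable parameter triples. There is a constant $D$, depending only on $\Theta$, with the following property. If all HDVs belong to $\Theta$ and (P) is feasible for $U=\{j_1<\dots<j_h\}$ with $h\ge2$, then

$$
j_h-j_2\le D.
$$

In particular, at most $n+2^Dn^2$ topologies are feasible on such a ring.

*Proof.* Suppose that there is a sequence of feasible instances with $j_h-j_2\to\infty$. By Corollary 1 and compactness, we may assume that $h\ge3$ is fixed and that the parameters of each of the $h$ unobserved drivers converge. We suppress the index of the sequence.

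*Step 1: Eliminating the observed vehicles.* For a complex row $f$ and $t\in\mathbb C^{h-1}$, let $M(f,t)$ be the matrix of the system

$$
\dot x_{j_m}=A_{j_m}x_{j_m}+b_{j_m}y_m,\qquad y_1=fx_U,\qquad y_{m+1}=t_mv_{j_m}.
$$

It is affine in $(f,t)$. Call such a matrix $M$ *admissible* if $\operatorname{He}(MX_U)\preceq0$. Admissible matrices form a convex set. By Theorem 1, this set contains $A_\circ$, for which every $t_m=1$.

Let $\hat A=A-BZX^{-1}$, so that $\operatorname{He}(\hat AX)\preceq0$. The principal block of this inequality on $O$ shows that $\hat A_O$ has no eigenvalue in the open right half-plane. For $\operatorname{Re}\mu>0$, put

$$
S(\mu)=\hat A_U+\hat A_{UO}(\mu-\hat A_O)^{-1}\hat A_{OU}.
$$

This matrix has the form $M(f(\mu),T(\mu))$, where

$$
T_m(\mu)=\prod_{j_m<j<j_{m+1}}G_j(\mu).
$$

Given a row $\pi_U$, set $\pi_O=\pi_U\hat A_{UO}(\mu-\hat A_O)^{-1}$. Then $(\pi_O,\pi_U)\hat A=(\mu\pi_O,\pi_US(\mu))$, and therefore

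$$
(\operatorname{Re}\mu)\,\pi_OX_O\pi_O^*+\operatorname{Re}\big(\pi_US(\mu)X_U\pi_U^*\big)\le0.
$$

Thus $S(\mu)$ is admissible.

*Step 2: A large disc of admissible matrices.* By (2) and compactness, there is a point $\mu_+$ near $\mathrm i\omega_0/2$ with $\operatorname{Re}\mu_+>0$ and $\min_\Theta|G(\mu_+)|>1$. Since $0<T_m(1)\le1$ and $j_h-j_2\to\infty$,

$$
\Lambda=\max_{2\le m<h}|T_m(\mu_+)-T_m(1)|\to\infty .
$$

By the Schwarz–Pick lemma, every analytic function $\varphi$ with nonnegative real part on the right half-plane satisfies

$$
|\varphi(\mu_+)-\varphi(1)|\le\kappa\operatorname{Re}\varphi(1),
$$

where $\kappa$ depends only on $\mu_+$. Apply this to $\varphi=-\pi SX_U\pi^*$ for each row $\pi$. It follows that $S(1)+z(S(\mu_+)-S(1))$ is admissible for complex $|z|\le1/\kappa$. By convexity, once $\Lambda\ge1$, the matrix

$$
M_z=(1-\Lambda^{-1/2})A_\circ+\Lambda^{-1/2}S(1)+\frac z\Lambda\big(S(\mu_+)-S(1)\big)
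$$

is admissible for $|z|\le\Lambda^{1/2}/\kappa$. Its coefficients satisfy

$$
t_m(z)=t_m(0)+d_mz,\qquad t_m(0)\to1,\qquad\max_{m\ge2}|d_m|=1 .
$$

Put $\beta=\max(1,|d_1|)$. Passing to a subsequence, assume that $1/\beta$, $d_1/\beta$ and all $d_m$ with $m\ge2$ converge.

*Step 3: A bounded analytic function.* Fix a real $\lambda>0$. Admissibility makes $x(z)=(\lambda-M_z)^{-1}e$ analytic on this disc. In the inner product defined by $X_U^{-1}$, it also gives

$$
\lambda\|x\|^2\le\operatorname{Re}\langle x,e\rangle,\qquad\text{hence}\qquad\|x\|\le\|e\|/\lambda .
$$

By Theorem 1, $\rho^{\mathrm T}x=c\langle e,x\rangle$ and $c\|e\|^2=\tau_U$. Thus $|\rho^{\mathrm T}x|\le\tau_U/\lambda$.

Let $y_m(z)$ be the inputs associated with $M_z$ and $x(z)$. Put $\eta_m=1-\lambda y_m$ and $g_m=G_{j_m}(\lambda)\in(0,1)$. The equation for $x$ gives

$$
1-\lambda v_{j_m}=g_m\eta_m,\qquad\lambda s_{j_m}=\tau_{j_m}+y_m-v_{j_m}.
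$$

Consequently,

$$
\eta_{m+1}-1=t_m(z)(g_m\eta_m-1),
\tag{7}
$$

$$
p(z):=\sum_{m=1}^h(1-g_m)\eta_m=\lambda\tau_U-\lambda^2\rho^{\mathrm T}x,\qquad|p(z)|\le2\tau_U\lambda .
\tag{8}
$$

*Step 4: Passing to the limit.* Set $\xi=\beta(g_1\eta_1-1)$. Then

$$
\eta_1=\frac{1+\xi/\beta}{g_1},\qquad\eta_2=1+\frac{t_1}{\beta}\,\xi .
$$

By (7), each $\eta_m$ is affine in $\xi$. Its coefficients are polynomials in $z$ of degree less than $h$, and they converge along the sequence. In particular, $p=q_0+q_1\xi$ for two such polynomials, where

$$
q_1=\frac{1-g_1}{g_1\beta}+\frac{t_1}{\beta}\sum_{m=2}^h(1-g_m)\prod_{k=2}^{m-1}g_kt_k .
$$

At $z=0$, the sum tends to $1-g_2\cdots g_h>0$. The limit of $t_1/\beta$ is a nonzero polynomial. If $\beta\to\infty$, the limit of $q_1$ is thus a product of nonzero polynomials. Otherwise it is positive at $z=0$. In both cases it is not identically zero.

By (8), the functions $\xi$ are eventually uniformly bounded on any fixed circle that avoids the zeros of this limit. The maximum principle and Montel's theorem give a subsequence converging locally uniformly to an entire function. From now on, the symbols denote limits.

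By Liouville's theorem, $p$ is constant. Hence $\xi=(p-q_0)/q_1$ is both rational and entire, so it is a polynomial, as are all $\eta_m$. Relation (7) holds with $t_m=1+d_mz$ for $m\ge2$. It also holds for $m=1$ unless $\beta\to\infty$, in which case $\eta_1$ is constant.

*Step 5: The contradiction.* Suppose that the largest degree among the $\eta_m$ is positive. Let $\eta_k$ be the first polynomial of that degree, with leading coefficient $\gamma$. Relation (7) holds for every $m\ge k$, and maximality of the degree forces $t_m\equiv1$ for these $m$. The corresponding coefficient of $p$ is then $\gamma(1-g_k\cdots g_h)\ne0$, which is impossible. Thus all $\eta_m$ are constant.

Choose $m\ge2$ with $d_m\ne0$. Then (7) gives $g_m\eta_m=1$. Evaluating (7) at $z=0$ before taking the limit gives $\eta_{k+1}=g_k\eta_k$ for every $k$, including $k=1$. Therefore

$$
2\tau_U\lambda\ \ge\ p=\frac{1-g_1\cdots g_h}{g_1\cdots g_m}\ \ge\ \frac{1-g_1}{g_1g_2}.
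$$

The limiting drivers were fixed before $\lambda$ was chosen, so the inequality between the outer terms holds for all $\lambda>0$. Its right side grows quadratically in $\lambda$, a contradiction.

For the count, there are $n$ sets with $|U|\le1$. Any other feasible set is determined by $j_1$, $j_2$ and a subset of the next $D$ positions. ∎

The first unobserved vehicle can be arbitrarily far from the others. The following sufficient condition for this is verified in Section V.

**Proposition 2 (A distant first vehicle).** Let $U=\{j\}\cup I$, where $I=\{k,\dots,l\}$ and $k\ge j+2$. Define

$$
\Psi(\omega)=\begin{bmatrix}\operatorname{Re}G_j(\mathrm i\omega)&-\operatorname{Im}G_j(\mathrm i\omega)/\omega\\-\operatorname{Im}G_j(\mathrm i\omega)/\omega&\Phi_{\{j\}}(\omega)+\Phi_I(\omega)\end{bmatrix}.
$$

If $\Psi(\omega)\succ0$ for all $\omega\ge0$ (at zero, by continuous extension) and $\lim_{\omega\to\infty}\omega^2\Psi(\omega)\succ0$, then (P) is feasible, whatever the observed drivers and the distance $k-j$.

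*Proof.* Apply Lemma 1 with $M=A_U$, $V=[C_j^{\mathrm T}\;\,\rho]$ and $W=[\bar b_j\;\,e]$. Both off-diagonal entries of $V^{\mathrm T}W$ equal 1, and (6) gives $\operatorname{He}F(\mathrm i\omega)=2\Psi(\omega)$. We obtain $X_U\succ0$ with

$$
X_UC_j^{\mathrm T}=\bar b_j,\qquad X_U\rho=e,\qquad\operatorname{He}(A_UX_U)\prec0 .
$$

On $L=\{j+1,\dots,k-1\}$, choose $X_L\succ0$ with $\operatorname{He}(A_LX_L)\prec0$. Take $X=\operatorname{diag}(X_U,\varepsilon X_L)$ and $\zeta=-\bar b_{j+1}$. The $(U,L)$ block of the certificate inequality is

$$
\varepsilon A_{UL}X_L+X_UC_j^{\mathrm T}\bar b_{j+1}^{\mathrm T}+\bar b_j\zeta^{\mathrm T}=\varepsilon A_{UL}X_L .
$$

The diagonal blocks are negative definite, of orders $1$ and $\varepsilon$. By a Schur complement, we have a certificate for small $\varepsilon>0$. ∎

### C. Restoring Feasibility

These obstructions belong to the restriction (P), and not to the underlying control problem. Let $x'$ be $x$ with $s_1$ deleted, and let $A',B',H',\rho'$ be the corresponding parts of $A,B,H,\rho_0$. The $s_1$ column of $A$ is zero, so

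$$
\dot x'=A'x'+B'u+H'w.
$$

From zero initial conditions, $s_1=-\rho'^{\mathrm T}x'$. Write this relation as $x=J_0x'$. Let (P′) be (P) with the data $(A',B',H',J_0^{\mathrm T}QJ_0,R)$.

**Proposition 3 (Reduced program).** Program (P′) is feasible for all drivers and topologies. Each feasible point gives a controller $u=-ZX^{-1}x'$ that uses only observed states and makes the ring stable. Its squared $\mathcal H_2$ cost, with weights $Q$ and $R$, is at most the objective value.

*Proof.* Under $u=-v_1$, the reduced system is a cascade of Hurwitz blocks. Scaling their Lyapunov matrices successively, as in Step 1 of Appendix B, gives a block-diagonal Lyapunov matrix (see also [8]). A large multiple $X$ of it, with $Z=C_1X$, is feasible.

Take any feasible point and put $K=ZX^{-1}$, which vanishes on $U$. As in Theorem 1, a left eigenvector $\pi$ of $A'-B'K$ for an eigenvalue in the closed right half-plane has zero velocity entries and satisfies $\pi A'=0$. The columns $v_1,\dots,v_{n-1}$ then force its spacing entries to vanish in turn. Hence $A'-B'K$ is Hurwitz.

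The closed-loop ring is block triangular with diagonal blocks $0$ and $A'-B'K$, so it is stable. The cost bound follows because the disturbance Gramian of $x'$ is at most $X$, and $KXK^{\mathrm T}\le Y$. ∎

**Remark 3.** This controller ignores the CAV's spacing, although a sufficiently small gain on $s_1$ preserves stability. We do not claim that (P′) has a lower value than (P) when both are feasible.

## V. An Explicit Example

At the mean parameter values and the spacing of 20 m used in [1, Sec. V], linearization gives

$$
\alpha_1=0.3\pi,\qquad\alpha_2=1.5,\qquad\alpha_3=0.9 .
\tag{9}
$$

**Proposition 4.** Suppose that all HDVs have the parameters (9).

1. Every feasible topology has $|U|\le11$.
2. A nonempty interval $U$ of $N$ vehicles is feasible if and only if $2\le N\le11$.
3. All $\binom{n-4}{2}$ sets $U=\{j,k,k+1,k+2\}$ with $2\le j\le k-2\le n-4$ are feasible, for $n\ge6$.

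*Proof.* Here $\Delta=0.44495\ldots$ and $\alpha_1^2=0.88826\ldots$, and we put $\chi=\alpha_2\alpha_3-\alpha_1=0.40752\ldots$. By (3), $\theta<\pi/2$, and $\tan\theta(\omega)/\omega$ increases from $\tau=2/\pi$. Hence

$$
\theta_0=\theta(\sqrt\Delta)=0.5421\ldots,\qquad\tan\theta_0=0.6024\ldots .
$$

Since $2\pi/\theta_0<12$, Corollary 1 gives the first statement.

Put $\ell=\log|G(\mathrm i\omega)|$. We have $|a(\mathrm i\omega)|\ge\alpha_1$ because $\alpha_2^2>2\alpha_1$. For $0<\omega\le\sqrt\Delta$, it follows that

$$
\ell\le\frac{\omega^2(\Delta-\omega^2)}{2\alpha_1^2}\le0.251\,\omega^2,\qquad
\theta\ge\frac{\theta_0}{\tan\theta_0}\,\tau\omega\ge0.57\,\omega .
\tag{10}
$$

For $N=1$, the expression (5) equals $(0.36-\Delta)/\alpha_1^2<0$, so (P) is infeasible. Let $2\le N\le11$. For $\omega>\sqrt\Delta$ we have $|G|<1$. For $0<\omega\le\sqrt\Delta$, put $y=\min(N\theta,2\pi-N\theta)\in(0,\pi]$. Then

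$$
\operatorname{Re}G^N=\exp(N\ell)\cos y\le\exp(N\ell-y^2/2).
\tag{11}
$$

If $y=N\theta$, then (10) bounds the exponent by $-0.13\,\omega^2$. This also proves $\Phi_U(0)>0$. Otherwise, put $r=\omega/\sqrt\Delta$. Concavity of the arctangent gives

$$
\theta\le\arctan(r\tan\theta_0)\le\theta_0-0.44(1-r).
$$

Thus $y\ge0.31+4.8(1-r)$, which implies $y^2>5(1-r)$. On the other hand,

$$
2N\ell\le\frac{11\Delta^2}{\alpha_1^2}\,r^2(1-r^2)\le5(1-r).
$$

The exponent in (11) is again negative. Theorem 2 now gives the second statement.

For the third statement, we use Proposition 2. We have $\operatorname{Re}G>0$ and

$$
\det\Psi=\frac{\operatorname{Re}G}{\omega^2}\Big(2-\frac{|G|^2}{\operatorname{Re}G}-\operatorname{Re}G^3\Big).
$$

Since $2\chi>\alpha_3^2=0.81$,

$$
2-\frac{|G|^2}{\operatorname{Re}G}=\frac{\alpha_1^2+(2\chi-\alpha_3^2)\omega^2}{\alpha_1^2+\chi\omega^2}\ge\frac1{1+0.46\,\omega^2}.
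$$

If $\theta\ge\pi/6$, then $\operatorname{Re}G^3\le0$. Otherwise $\omega<\sqrt\Delta$, and (10) and (11) give

$$
\operatorname{Re}G^3\le\exp(-0.6\,\omega^2)\le\frac1{1+0.6\,\omega^2}.
$$

Hence $\det\Psi>0$ for all $\omega\ge0$, including the limit at zero. Finally,

$$
\lim_{\omega\to\infty}\omega^2\Psi(\omega)=\begin{bmatrix}\chi&\alpha_3\\\alpha_3&2\end{bmatrix}\succ0 .\qquad∎
$$

The third statement shows that the order $n^2$ in Theorem 3 cannot be improved.

In [1], the CAV observes five vehicles ahead and five behind, so $N=n-11$. With the parameters (9) and $n\ge12$, the program is therefore feasible exactly when $13\le n\le22$. The ring size $n=20$ used there lies in this range, although the simulations in [1] use random perturbations of (9).

More communication can also destroy feasibility. On the ring of twenty vehicles with the parameters (9), observing eight of the nine remaining vehicles makes (P) infeasible.

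## VI. Conclusion

For the linearized ring, the sparsity-invariant program of [1] has a solution only if the unobserved drivers form a stable ring without the CAV. When they are consecutive, a scalar frequency condition decides feasibility. For drivers from a compact string-unstable set, all but a bounded number of vehicles must be observed, and only quadratically many topologies remain. Removing the redundant spacing coordinate restores feasibility in every case.

Two questions remain open. The constant in Theorem 3 comes from a compactness argument and is not explicit. For non-consecutive unobserved vehicles, Lemma 2 is exact but is still a matrix inequality, and we do not know an equivalent scalar test.

## Appendix A: Proof of Lemma 1

We use the strict Kalman–Yakubovich–Popov lemma [15, Thm. 1], which needs no controllability. Let $\mathcal A,\mathcal B$ be real with $\mathcal A$ Hurwitz, and let $q(z,u)$ be a Hermitian form with real coefficients. Suppose that $q<0$ at every nonzero pair for which either $z=0$, or $\mathrm i\omega z=\mathcal Az+\mathcal Bu$ for some real $\omega$. Then there is a real symmetric $\Pi$ such that $q+2\operatorname{Re}z^*\Pi(\mathcal Az+\mathcal Bu)$ is negative definite. By a feedback change of $u$, it suffices that $(\mathcal A,\mathcal B)$ be stabilizable.

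Since $V^{\mathrm T}W$ is symmetric, there is a symmetric $X_0$ with $X_0V=W$. Let the columns of $V_\perp$ be an orthonormal basis of $\ker V^{\mathrm T}$. Write $p=V_\perp z+Vu$, and set

$$
q=2\operatorname{Re}p^*X_0M^{\mathrm T}p,\qquad\mathcal Az+\mathcal Bu=V_\perp^{\mathrm T}M^{\mathrm T}p .
$$

This pair is stabilizable, since $V_\perp^{\mathrm T}(\lambda-M^{\mathrm T})$ has full row rank for $\operatorname{Re}\lambda\ge0$.

If $p\ne0$ satisfies the frequency equation, then $(\mathrm i\omega-M^{\mathrm T})p=Vw$ for some $w\ne0$, and

$$
q=-w^*\operatorname{He}F(-\mathrm i\omega)\,w<0.
$$

If $z=0$ and $u\neq0$, then

$$
q=u^*\operatorname{He}(V^{\mathrm T}MW)u=-\lim_{\omega\to\infty}\omega^2u^*\operatorname{He}F(\mathrm i\omega)u<0 .
$$

Thus $X=X_0+V_\perp\Pi V_\perp^{\mathrm T}$ satisfies $XV=W$ and $\operatorname{He}(MX)\prec0$. It is positive definite because $M$ is Hurwitz. ∎

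## Appendix B: Proof of Lemma 2

**Necessity.** Let $I=\{k,\dots,l\}$ with $k=\min U$ and $l=\max U$. For a feasible $X$, let $\zeta$ be the restriction to $I$ of its $v_{k-1}$ column. This vector vanishes on $U$, because vehicle $k-1$ is observed. The principal block on $I$ of the first constraint in (P) shows that

$$
\operatorname{He}(A_IX_I+\bar b_k\zeta^{\mathrm T})\preceq0,
$$

and that every vector in the kernel of this matrix has zero velocity entries.

Let $X_1$ be block diagonal with blocks $\begin{bmatrix}\tau_j&1\\1&0\end{bmatrix}$, $j\in I$. For a vector with zero velocity entries and spacing entries $p_j$, the quadratic form of $\operatorname{He}(A_IX_1)$ equals

$$
2\sum_{j=k+1}^lp_jp_{j-1}-2\sum_{j=k}^lp_j^2,
$$

which is negative definite. Replacing $X_I$ by $X_I+\varepsilon X_1$ therefore makes the inequality strict for small $\varepsilon>0$, and preserves positive definiteness. By Theorem 1, the new $U$ block maps $\rho$ to $(c+\varepsilon)e$. Dividing the matrix and $\zeta$ by $c+\varepsilon$ gives a certificate.

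**Sufficiency.** We extend a certificate $(X,\zeta)$ on $I=\{k,\dots,l\}$ to the whole ring. If $U=\emptyset$, start from $I=\{2\}$, $\zeta=0$ and any Lyapunov matrix of $A_2$. Steps 2 and 3 are linear versions of backstepping [16].

*Step 1: Appending an observed HDV.* Choose $X_+\succ0$ with $\operatorname{He}(A_{l+1}X_+)\prec0$. Take $\operatorname{diag}(X,tX_+)$ and pad $\zeta$ with zeros. The new off-diagonal block of the inequality does not depend on $t$. Thus a large $t$ gives a certificate.

*Step 2: Prepending an observed HDV.* Suppose that $k\ge3$. Write $b,\alpha_1,\alpha_3$ for the data of vehicle $k-1$, and set

$$
\Xi=bb^{\mathrm T}+\operatorname{diag}(1,0)\succ0,\qquad
X^+=\begin{bmatrix}t\Xi&b\zeta^{\mathrm T}/\alpha_3\\\zeta b^{\mathrm T}/\alpha_3&X\end{bmatrix}.
$$

Let $A^+$ be the block of $A$ on $\{k-1,\dots,l\}$. The row $\nu=(-\alpha_3,1)$ satisfies

$$
\nu b=0,\qquad(0,1)\Xi\nu^{\mathrm T}=0,\qquad\nu A_{k-1}\Xi\nu^{\mathrm T}=-\alpha_1\alpha_3 .
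$$

The real rows orthogonal to $\bar b_{k-1}$ have the form $(\xi\nu,\pi)$. On these rows, the quadratic form of $\operatorname{He}(A^+X^+)$ equals

$$
-2t\alpha_1\alpha_3\xi^2+\pi\operatorname{He}(A_IX+\bar b_k\zeta^{\mathrm T})\pi^{\mathrm T}
$$

plus a term bilinear in $\xi$ and $\pi$ that does not depend on $t$. For large $t$, this form is negative definite and $X^+\succ0$. By Finsler's lemma, $\zeta^+=-\sigma\bar b_{k-1}$ completes a certificate for large $\sigma$.

*Step 3: Adjoining $v_1$.* Repeating Steps 1 and 2 gives a certificate on $I=\{2,\dots,n\}$. In the notation of Section IV-C, put

$$
X'=\begin{bmatrix}t&\zeta^{\mathrm T}\\\zeta&X\end{bmatrix},\qquad Z'=(\sigma,0,\dots,0),
$$

with $t$ large enough that $X'\succ0$. The diagonal blocks of $\operatorname{He}(A'X'-B'Z')$ are $-2\sigma$ and $\operatorname{He}(A_IX+\bar b_2\zeta^{\mathrm T})$. Its off-diagonal block does not depend on $\sigma$, so it is negative definite for large $\sigma$.

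*Step 4: Adjoining $s_1$.* Let $e'=(1,e_2^{\mathrm T},\dots,e_n^{\mathrm T})^{\mathrm T}$ and $r=e'-X'\rho'$. The identity $X_U\rho=e$ says that $r$ vanishes on $U$. Hence

$$
\tilde X=\begin{bmatrix}t'&r^{\mathrm T}\\r&X'\end{bmatrix},\qquad\tilde Z=(0,Z')
$$

have the sparsity required by (P), and $\tilde X\succ0$ for large $t'$.

Apart from its $s_1$ entry, $\tilde X\rho_0$ equals $e'$. Thus $A\tilde X\rho_0=0$. Also $\tilde Z\rho_0=0$. It follows that $\mathcal L=\operatorname{He}(A\tilde X-B\tilde Z)$ annihilates $\rho_0$, as does $HH^{\mathrm T}$.

On the complementary subspace $\{s_1=0\}$, the form $\mathcal L$ equals $\operatorname{He}(A'X'-B'Z')\prec0$. A sufficiently large multiple of $(\tilde X,\tilde Z)$, with a large $Y$, is therefore feasible for (P). ∎

## References

[1] J. Wang, Y. Zheng, Q. Xu, J. Wang, and K. Li, "Controllability analysis and optimal control of mixed traffic flow with human-driven and autonomous vehicles," arXiv:2002.02099, 2020.

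[2] Y. Sugiyama *et al.*, "Traffic jams without bottlenecks—experimental evidence for the physical mechanism of the formation of a jam," *New J. Phys.*, vol. 10, 033001, 2008.

[3] R. E. Stern *et al.*, "Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments," *Transp. Res. C*, vol. 89, 2018.

[4] S. Cui, B. Seibold, R. Stern, and D. B. Work, "Stabilizing traffic flow via a single autonomous vehicle: Possibilities and limitations," in *IEEE Intelligent Vehicles Symp.*, 2017.

[5] Y. Zheng, J. Wang, and K. Li, "Smoothing traffic flow via control of autonomous vehicles," arXiv:1812.09544.

[6] S. S. Mousavi, S. Bahrami, and A. Kouvelas, "Synthesis of output-feedback controllers for mixed traffic systems in presence of disturbances and uncertainties," arXiv:2107.13216.

[7] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "On separable quadratic Lyapunov functions for convex design of distributed controllers," arXiv:1903.04096.

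[8] D. Carlson, D. Hershkowitz, and D. Shasha, "Block diagonal semistability factors and Lyapunov semistability of block triangular matrices," *Linear Algebra Appl.*, vol. 172, 1992.

[9] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, 2006.

[10] A. Jokić and I. Nakić, "On structured Lyapunov functions and dissipativity in interconnected LTI systems," arXiv:1905.05854.

[11] F. Ferrante, F. Dabbene, and C. Ravazzi, "On the design of structured stabilizers for LTI systems," arXiv:2101.06718.

[12] "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[13] H. K. Khalil and P. V. Kokotović, "D-stability and multi-parameter singular perturbation," *SIAM J. Control Optim.*, vol. 17, 1979.

[14] A. Hayat, B. Piccoli, and S. Xiang, "Stability of multi-population traffic flows," arXiv:2201.00381.

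[15] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, pp. 7–10, 1996.

[16] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.
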